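# ERROR PROPAGATION IN THE NONLINEAR PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luque's nonlinear proximal point algorithm replaces the identity in the proximal step by a monotone map $S$, at the cost of nonexpansiveness. The resulting sensitivity to errors is determined in $\mathbb R^n$, $n\ge3$, for every continuous coercive $S$ that vanishes at zero and is smooth with positive definite derivative elsewhere.

With constant steps, and residuals in a sufficiently large fixed annulus, the worst amplification of an error in $k$ iterations is $e^{\Theta(k)}$ if $S$ is not a gradient. If $S$ is a nonlinear gradient, it is $e^{\Theta(k^{1/2})}$ for maximal monotone maps and $e^{\Theta(k^{1/3})}$ for convex functions.

With vanishing steps, stability is equivalent to uniqueness for $S(-z')=\nabla f(z)$. Let $L$ be nondecreasing with $L(xL(x))=O(L(x/L(x)))$, and consider all convex $f$ whose gradient has modulus of continuity $O(rL(1/r))$. According to the geometry of $S$, stability on this class holds if and only if $\int^\infty dx/(xL(x))=\infty$, or if and only if $\int^\infty dx/\big(x\sqrt{L(\sqrt{L(x)})}\big)=\infty$, or always. The second criterion, in which the modulus is composed with itself, is the exact uniqueness threshold on these classes for gradient flows in every smooth, strongly convex, non-Euclidean norm.

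**Key words.** monotone maps, proximal algorithms, stability, convex functions, gradient flows in normed spaces, Osgood's criterion

**Classifications.** AMS 34A12, 47H05, 47J25, 53A15, 90C25.

## 1. Introduction.

Throughout, $H=\mathbb R^n$ with $n\ge3$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. To solve $0\in Tz$ for a maximal monotone map $T$, Luque (1986) chose a second monotone map $S$ and iterated the proximal maps $P(c_kT,S)$, $c_k>0$, where
$$P(T,S)z=\{x\in H: S(z-x)\in Tx\}.$$
This is the Nonlinear Proximal Point Algorithm (NPA). It is modelled on the nonquadratic multiplier methods of Kort and Bertsekas (1976), and its purpose is to gain speed through the choice of $S$.

For $S=I$ the proximal map is nonexpansive (Minty 1962). An error is then never amplified, whatever the number and size of the later steps. The treatment of inexact computation by Rockafellar (1976) rests on this fact, and so does the passage to the flow $-z'\in Tz$ (Brézis 1973).

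Luque observed that nonexpansiveness is lost already for $Sx=|x|^{s-1}x$, $s\ne1$, and that this obstructs the control of errors (1986, example after def 2.11, and §4). He proved convergence when $Sx$ is a positive multiple of $x$. Laude and Patrinos (2023) obtained subsequential convergence for gradient maps $S$, from a descent inequality for the residuals. Neither argument compares two arbitrary trajectories.

The same difficulty appears in continuous time. With vanishing steps the NPA is the implicit Euler scheme for
$$S(-z'(t))=Tz(t).\tag{1.1}$$
The classical uniqueness results for this doubly nonlinear equation assume that one of the two maps is linear and symmetric (Colli and Visintin 1990). When $S$ is the duality map of a norm and $T=\nabla f$, (1.1) is the gradient flow of $f$ in that norm. Ohta and Sturm (2012) showed that convexity of $f$ does not make this flow contractive, and Ohta (2023, th 3.1) that contraction characterizes inner products. The latter paper records uniqueness and quantitative estimates as open problems; see also Ambrosio, Gigli and Savaré (2008, p 4).

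This paper determines what replaces nonexpansiveness in both regimes.

Section 2 specifies the maps $S$, called *regular*, and the moduli of continuity $\omega(r)=rL(1/r)$, where $L$ is *slow*. Regular maps are sorted by the field of hyperplanes $w\mapsto(S^{-1}w)^\perp$. This field may fail to be integrable. If it is integrable, its leaves may or may not all be quadrics.

Section 3 treats constant steps, with no smoothness assumption on $T$. Suppose the residuals stay in a large fixed annulus. The logarithm of the worst amplification in $k$ steps has order $k$ if $S$ is not a gradient. For every nonlinear gradient, Luque's power maps included, it has order $k^{1/2}$ for monotone maps and $k^{1/3}$ for convex functions (theorem 3.1).

Sections 4 and 5 prove the main result, theorem 4.2. Put $\Lambda=\sqrt L$. Uniqueness for (1.1), for all convex $f$ whose gradient has modulus $O(\omega)$, is equivalent to the following condition.

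| Hyperplane field of $S$ | Necessary and sufficient condition |
|---|---|
| not integrable | $\int^\infty dx/(xL(x))=\infty$ |
| integrable, some leaf not a quadric | $\int^\infty dx/(x\Lambda(\Lambda(x)))=\infty$ |
| integrable, all leaves quadrics | none |

The first condition is that of Osgood (1898), so in that case convexity gains nothing. The third case includes the regular maps in Luque's class.

The second case includes smooth, strongly convex, non-Euclidean norms. Its borderline is $\Lambda\circ\Lambda\approx\log$. It allows $L(x)=\exp((\log\log x)^N)$ for every $N$, whereas Osgood's condition already fails for $(\log x)^2$. It excludes $L(x)=\exp((\log x)^\beta)$, however small $\beta>0$ is.

Section 6 gives these applications. It also gives a sufficient condition, with an error estimate, for monotone maps $T$ that are not gradients. That condition is not shown to be necessary.

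Several devices come from other subjects. Freezing an oscillating metric in an energy estimate, and proving sharpness by resonance, follow Colombini, De Giorgi and Spagnolo (1979). Turning a vector by many small projections is familiar from Hundal (2004). Spiralling nonuniqueness caused by a nonsymmetric matrix occurs in oblique reflection (Bernard and El Kharroubi 1991). Convex functions are recovered from data by the method of Azagra, Le Gruyer and Mudarra (2018).

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

## 2. The maps $S$ and the moduli.

**Definition 2.1.** A continuous map $S:H\to H$ is *regular* iff

(1) $S0=0$, and $\langle Sx,x\rangle/|x|\to\infty$ as $|x|\to\infty$.

(2) $S$ is $C^\infty$ on $H\setminus\{0\}$, and $\langle S'(x)u,u\rangle>0$ for all $x,u\neq0$.

A regular map is a strictly monotone homeomorphism, and its inverse $V=S^{-1}$ also satisfies (2). By coercivity and strict monotonicity, $P(T,S)$ is everywhere defined and single-valued for every maximal monotone $T$. For $w,\tilde w$ in a compact subset of $H\setminus\{0\}$,
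$$|V\tilde w-Vw|\le C|\tilde w-w|,\qquad \langle V\tilde w-Vw,\tilde w-w\rangle\ge c|\tilde w-w|^2.\tag{2.1}$$
The map $S$ is a gradient iff $S'$ is symmetric on $H\setminus\{0\}$. In that case $V=\nabla\Phi$ with $\Phi$ strictly convex on $H$, and on the same compact sets
$$\Phi(\tilde w)-\Phi(w)-\langle Vw,\tilde w-w\rangle\asymp|\tilde w-w|^2.\tag{2.2}$$

**Definition 2.2.** A regular map $S$ is *integrable* iff for every $w\ne0$ the bilinear form $\langle V'(w)\cdot,\cdot\rangle$ is symmetric on $(Vw)^\perp$. By the theorem of Frobenius, the hyperplanes $(Vw)^\perp$ are then tangent to a family of hypersurfaces, the *leaves*. An integrable map is *of quadric type* iff every leaf is locally contained in a quadric.

If $S$ is integrable, then on a small ball about any $w_0\neq0$,
$$V=\mu\nabla\Phi,\qquad \mu>0,\qquad \Phi''\text{ positive definite},\tag{2.3}$$
with $\mu,\Phi$ smooth. Indeed, Frobenius' theorem gives $V=\mu\nabla\Phi$. Then $\Phi''=V'/\mu$ is positive definite on $V^\perp$, and one replaces $\Phi$ by $e^{M\Phi}$ with $M$ large.

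We shall use the theorem of Maschke, Pick and Berwald (see Nomizu and Sasaki 1994) in the following form. *A $C^\infty$ hypersurface of $\mathbb R^n$, $n\ge3$, with definite second fundamental form is locally a quadric iff, at every point, the cubic Taylor term of its graph over the tangent plane is divisible by the quadratic term.* Divisibility does not depend on the transversal direction used for the graph.

**Definition 2.3.** A nondecreasing function $L:(0,\infty)\to[2,\infty)$ is *slow* iff for some $A_0$ and all $x>0$,
$$L(xL(x))\le A_0L(x/L(x)).$$
We write
$$\Lambda=\sqrt L,\qquad\omega(r)=rL(1/r),\qquad \psi(s)=s^2/L(1/s),$$
with $\omega(0)=\psi(0)=0$. A map $T:H\to H$ *has modulus $\omega$* iff $|Tx-Ty|\le C\omega(|x-y|)$ for some $C$ and all $x,y$.

Examples, for large $x$, are $(\log x)^N$ and $\exp((\log\log x)^N)$ with $N>0$, and $\exp((\log x)^\beta)$ with $0<\beta\le\frac12$.

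For every $\epsilon>0$, a slow function satisfies
$$L(Mx)\le C_\epsilon M^\epsilon L(x)\qquad(M\ge1,\ x>0).\tag{2.4}$$
This is clear if $L$ is bounded. Otherwise choose $x_0$ with $L(x_0)^\epsilon\ge A_0$, and iterate the inequality $L(xL(x_0))\le L(x_0)^\epsilon L(x)$, valid for $x\ge x_0$.

With $s^*=s/L(1/s)$, it follows that
$$\omega(s^*)\asymp s,\qquad \theta\omega(r)\le\omega(\theta r)\le C\theta^{1/2}\omega(r)\quad(0<\theta\le1).\tag{2.5}$$
Moreover $\psi$ is increasing, and
$$\psi(2s)\le C\psi(s),\qquad\psi(h\Lambda(1/h))\le A_0h^2.\tag{2.6}$$

Write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The next proposition is a form of the extension theorem of Azagra and Mudarra (2017). Its proof uses the formula of Azagra, Le Gruyer and Mudarra (2018).

**Proposition 2.4.** Let $L$ be slow.

(1) If $f$ is convex and $\nabla f$ has modulus $\omega$, then $D_f(y,x)\ge c\,\psi(|\nabla f(y)-\nabla f(x)|)$.

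(2) Let a family $(x_\alpha,f_\alpha,p_\alpha)\in H\times\mathbb R\times H$ satisfy, for some $c_0>0$ and all $\alpha,\beta$,
$$f_\alpha-f_\beta-\langle p_\beta,x_\alpha-x_\beta\rangle\ge c_0\psi(|p_\alpha-p_\beta|).$$
Then there is a convex $f$, whose gradient has modulus $\omega$, with $f(x_\alpha)=f_\alpha$ and $\nabla f(x_\alpha)=p_\alpha$.

*Proof.* (1) Write $\nabla f(y)-\nabla f(x)=su$ with $s>0$, $|u|=1$. Then
$$0\le D_f(y-ru,x)\le D_f(y,x)-rs+Cr\omega(r).$$
Take $r=\theta s^*$ with $\theta$ a small constant, and use (2.5).

(2) By (2.5), the least concave majorant $\tilde\omega$ of $\omega$ satisfies $\tilde\omega\asymp\omega$. Put
$$\phi(r)=\int_0^r\tilde\omega,\qquad \ell_\alpha(x)=f_\alpha+\langle p_\alpha,x-x_\alpha\rangle,\qquad g(x)=\inf_\alpha\{\ell_\alpha(x)+M\phi(|x-x_\alpha|)\}.$$
With $s=|p_\alpha-p_\beta|$ and $r=|x-x_\alpha|$, one has $\ell_\alpha(x)-\ell_\beta(x)\ge c_0\psi(s)-sr$. This is nonnegative if $r\le c_0s^*$. Otherwise (2.5) gives $M\phi(r)\ge sr$ for a sufficiently large constant $M$. Hence $\ell_\beta\le g$ for every $\beta$.

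The gradient of $\phi(|\cdot|)$ has modulus $\omega$, so
$$g(x+u)+g(x-u)-2g(x)\le C|u|\omega(|u|).$$
The convex envelope $f$ of $g$ inherits this inequality, as one sees by translating every point of a convex combination by $\pm u$. Thus $f$ is differentiable and $D_f(x+u,x)\le C|u|\omega(|u|)$. Taking $|u|=|y-x|$ in $\langle\nabla f(y)-\nabla f(x),u\rangle\le D_f(y+u,x)$ gives the modulus of $\nabla f$. Finally, $\ell_\alpha\le f\le g$ with equality at $x_\alpha$. QED

## 3. Constant steps.

A constant parameter can be included in $T$. A trajectory of the NPA then satisfies
$$z^{i-1}=z^i+Vw^i,\qquad w^i\in Tz^i,\tag{3.1}$$
and the $w^i$ are its *residuals*. Let $K=\{w:1/R\le|w|\le R\}$. Denote by $a_k^{\rm mon}$ the supremum of
$$|\tilde z^k-z^k|\,/\,|\tilde z^0-z^0|$$
over all maximal monotone $T$, and all pairs of distinct trajectories whose first $k$ residuals lie in $K$. Denote by $a_k^{\rm conv}$ the same supremum over subdifferentials of proper closed convex functions.

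**Theorem 3.1.** Let $S$ be regular, and let $R$ be fixed and sufficiently large. Then, as $k\to\infty$:

(1) If $S$ is not a gradient, $\log a_k^{\rm mon}\asymp\log a_k^{\rm conv}\asymp k$.

(2) If $S$ is a nonlinear gradient, $\log a_k^{\rm mon}\asymp k^{1/2}$ and $\log a_k^{\rm conv}\asymp k^{1/3}$.

(3) If $S$ is a linear gradient, both sequences are bounded.

The lower bounds use the following proposition, in which $G_w=V'(w)^{-1}$.

**Proposition 3.2.** Let $w^1,\dots,w^k\in\operatorname{int}K$ and $z^{i-1}=z^i+Vw^i$. Let $\delta_0,\dots,\delta_k$ be nonzero vectors with
$$\langle G_{w^i}(\delta_{i-1}-\delta_i),\delta_i\rangle\ge0\qquad(1\le i\le k).\tag{3.2}$$

(1) If $\langle w^i-w^j,z^i-z^j\rangle>0$ for all $i\ne j$, then $a_k^{\rm mon}\ge|\delta_k|/|\delta_0|$.

(2) If $\langle w^i-w^j,Vw^j\rangle>0$ for all $i<j$, then $a_k^{\rm conv}\ge|\delta_k|/|\delta_0|$.

*Proof.* Replacing $\delta_i$ by $\theta^i\delta_i$, and letting $\theta\uparrow1$ at the end, we may assume that (3.2) is strict. Put $\tilde z^i=z^i+\epsilon\delta_i$ and $\tilde w^i=S(\tilde z^{i-1}-\tilde z^i)$. For small $\epsilon>0$, one has $\tilde w^i\in K$ and $\langle\tilde w^i-w^i,\delta_i\rangle>0$.

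(1) For small $\epsilon$, the $2k$ pairs $(z^i,w^i)$, $(\tilde z^i,\tilde w^i)$ form a monotone set. Let $T$ be a maximal monotone extension.

(2) Define numbers $f_i$ by $f_{i-1}-f_i=\langle w^i,Vw^i\rangle+\eta$. Then $f_j-f_i-\langle w^i,z^j-z^i\rangle$ equals
$$\sum_{l=i+1}^j\big(\langle w^i-w^l,Vw^l\rangle-\eta\big)\ \text{ if }j>i,\qquad \sum_{l=j+1}^i\big(\langle w^l-w^i,Vw^l\rangle+\eta\big)\ \text{ if }j<i.$$
Both sums are positive for small $\eta>0$. For the second, use $\langle w^l-w^i,Vw^l\rangle\ge\langle w^l-w^i,Vw^i\rangle\ge0$.

Put $\tilde f_i=f_i+\frac\epsilon2\langle w^i+\tilde w^i,\delta_i\rangle$. For small $\epsilon$, all subgradient inequalities among the $2k$ triples $(z^i,f_i,w^i)$, $(\tilde z^i,\tilde f_i,\tilde w^i)$ hold. Let $f$ be the maximum of the corresponding affine functions. QED

*Proof of theorem 3.1.* **Upper bounds.** Put $\delta_i=\tilde z^i-z^i$ and $\Delta_i=\tilde w^i-w^i$, so that $\langle\Delta_i,\delta_i\rangle\ge0$. By (2.1) and (3.1), $\langle\Delta_i,\delta_{i-1}\rangle\ge c|\Delta_i|^2$. Hence $|\delta_i|\le C|\delta_{i-1}|$, which is the upper bound in (1).

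Now let $V=\nabla\Phi$. There is a Lipschitz family of symmetric positive definite matrices $M(w,\tilde w)$ on $K\times K$ that send $\Delta=\tilde w-w$ to $v=V\tilde w-Vw$. Near the diagonal, take the mean of $\Phi''$ over $[w,\tilde w]$. Away from it, take $I-\Delta\Delta^\top/|\Delta|^2+vv^\top/\langle v,\Delta\rangle$. Join the two by a partition of unity.

Write $M_i=M(w^i,\tilde w^i)$ and $\|x\|_j^2=\langle M_j^{-1}x,x\rangle$. From $\delta_{i-1}=\delta_i+M_i\Delta_i$,
$$\|\delta_{i-1}\|_j^2-\|\delta_i\|_j^2\ge c|\Delta_i|^2-C|M_i-M_j||\Delta_i||\delta_i|\ge-C|M_i-M_j|^2|\delta_{i-1}|^2 .$$
Divide the steps into blocks of length $m$, and use $\|\cdot\|_j$ on the block that starts at $j$. Summing over these starting indices, with all indices at most $k$,
$$\log\frac{|\delta_k|}{|\delta_0|}\le C+C\sum_j\sum_{j\le i<j+m}|M_i-M_j|^2+C\sum_j|M_{j+m}-M_j|.\tag{3.3}$$
If $S$ is linear, $M$ can be taken constant. This proves (3).

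Put $E_i=\Phi(w^i)$. Monotonicity of $T$ and (2.2) give the descent inequality used by Laude and Patrinos (2023),
$$0\le\langle w^{i-1}-w^i,Vw^i\rangle\le E_{i-1}-E_i-c|w^i-w^{i-1}|^2.\tag{3.4}$$
Thus $\sum|w^i-w^{i-1}|\le C\sqrt k$, and likewise for $\tilde w$. Taking $m=1$ in (3.3) gives $\log a_k^{\rm mon}\le C\sqrt k$.

If $T=\partial f$ and $j<l$, then
$$0\le f(z^l)-f(z^j)-\langle w^j,z^l-z^j\rangle\le\sum_{i=j+1}^l\langle w^j-w^i,Vw^i\rangle .$$
By (2.2), and since $E_i$ decreases,
$$\sum_{i=j+1}^l|w^i-w^j|^2\le C(l-j)(E_j-E_l).\tag{3.5}$$
The same holds for $\tilde w$, so the double sum in (3.3) is $O(m)$.

Compare $w^j$ and $w^{j+m}$ with each $w^i$, $j+m<i\le j+2m$, and average over $i$. Then (3.5) gives $|w^{j+m}-w^j|^2\le C(E_j-E_{j+2m})$. This applies to all but at most two terms of the last sum in (3.3), which is therefore $O(1+\sqrt{k/m})$. The choice $m=\lceil k^{1/3}\rceil$ gives $\log a_k^{\rm conv}\le Ck^{1/3}$.

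**Lower bound in (1).** Choose $w_0$ such that $G=G_{w_0}$ is not symmetric. Choose $e_1,e_2$, orthonormal for the symmetric part of $G$, with $\langle Ge_2,e_1\rangle=-\kappa<0$. Fix $\varphi$ and $\rho$ with $1<\rho<\cos\varphi+\kappa\sin\varphi$. The vectors
$$\delta_i=\rho^i(e_1\cos i\varphi+e_2\sin i\varphi)$$
satisfy (3.2) strictly for the matrix $G$. Apply proposition 3.2(2) with $w^i=w_0+(k-i)\epsilon Vw_0$ and $\epsilon>0$ small.

**An amplifying cycle.** Let $S$ be a nonlinear gradient. We claim that there are $w_0\ne0$ and $u\perp Vw_0$ such that $\Phi'''(w_0)(u,\cdot,\cdot)$ is not a multiple of $\Phi''(w_0)$.

Otherwise $\Phi'''(u,\cdot,\cdot)=\ell(u)\Phi''$ for all $u$ tangent to a level set. Symmetry gives $\ell(u)\Phi''u'=\ell(u')\Phi''u$ for tangent $u,u'$. Since $n\ge3$, this forces $\ell=0$. Thus $\Phi''=A(\Phi)$ for a matrix function $A$. By symmetry again, $A'(E)$ annihilates all tangent spaces of $\{\Phi=E\}$. These span $H$, so $A$ is constant and $S$ is linear, a contradiction.

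Consequently there are vectors $b_1,b_2$ such that
$$Q(w)=\big(\langle G_wb_1,b_1\rangle/\langle G_wb_2,b_2\rangle\big)^{1/2}$$
has nonzero derivative at $w_0$ in the direction $u$.

Condition (3.2) allows $\delta_i=\delta_{i-1}$. It also allows $\delta_i$ to be the $G_{w^i}$-orthogonal projection of $\delta_{i-1}$ on a line. With $w$ fixed, $m$ projections through equal angles turn $b_1$ into $(1-O(1/m))Q(w)b_2$. Turning back at another point $\hat w$ completes a cycle that multiplies $b_1$ by
$$(1-O(1/m))\,Q(w)/Q(\hat w).\tag{3.6}$$
If the residuals vary by at most $\vartheta$ during each turn, and $m\vartheta$ is small, projecting on the same lines changes (3.6) by a factor $1+O(m\vartheta)$.

**Lower bound for convex functions.** Take a smooth family $w(\sigma,E)$ with $\Phi(w(\sigma,E))=E$, passing through $w_0$ at $\sigma=0$ with $\partial_\sigma w=\pm u$. Choose the sign so that $Q$ decreases in $\sigma$.

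Let $w^i=w(\sigma_i,E_i)$, where $\sigma_i$ alternates between $0$ and a small $a>0$, in phases of $m=\lceil C_0/a\rceil$ steps. Let $E_i$ decrease strictly: by at most $a^3$ in total within a phase, and by $C_1a^2$ between phases. By (2.2), for $i<j$,
$$\langle w^i-w^j,Vw^j\rangle\ge E_i-E_j-C(E_i-E_j)^2-C(\sigma_i-\sigma_j)^2.$$
This is positive if $C_1$ is large and the total decrease of $E$ is small.

There are $\asymp ka$ phases, so the total decrease is $O(ka^3)$. Take $a=c_0k^{-1/3}$ with $c_0$ small. For $C_0$ large, each cycle (3.6) gains a factor at least $1+ca$. Proposition 3.2(2) gives $\log a_k^{\rm conv}\ge cka^2\asymp k^{1/3}$.

**Lower bound for monotone maps.** Let $J$ be the rotation by $\pi/2$ on $\Pi=\operatorname{span}\{w_0,u\}$, and zero on $\Pi^\perp$. Run the NPA for $T=\epsilon J$, with $\epsilon=c_0k^{-1/2}$, from a point where $Tz^0=w_0$. The residuals lie in $\Pi$, and
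$$w^i-w^{i-1}=-\epsilon JVw^i,\qquad 0<E_{i-1}-E_i\le C\epsilon^2,\qquad \langle Jw^i,w^i-w^{i-1}\rangle=-\epsilon\langle w^i,Vw^i\rangle .$$
For $c_0$ small, the first $k$ residuals therefore stay close to the closed curve $\Pi\cap\{\Phi=\Phi(w_0)\}$. They go around it at least $c\sqrt k$ times, in steps of length $O(\epsilon)$.

The function $Q$ is not constant on this curve. With $m$ a large constant, one can thus perform on every revolution a cycle (3.6) that gains a fixed factor greater than one. Finally, add a sufficiently small positive multiple of $I$ to $T$. This preserves the gain and yields the strict inequalities of proposition 3.2(1). Hence $\log a_k^{\rm mon}\ge c\sqrt k$. QED

## 4. Vanishing steps.

Let $T:H\to H$ be continuous and monotone. Given $x^0$ and steps $h_k>0$ with infinite sum, the approximate NPA is
$$|z^k-x^k|\le\varepsilon_k,\qquad x^{k+1}=P(T,S(\cdot/h_k))z^k .$$
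If $S$ is positively homogeneous of degree $s$, this proximal map is Luque's $P(c_kT,S)$ with $c_k=h_k^s$. For other $S$, it is the scaling used by Laude and Patrinos (2023).

The *polygon* of the sequence interpolates the points $x^k$ linearly at the times $h_0+\dots+h_{k-1}$. Put $\eta=\sup h_k+\sum\varepsilon_k$. The limiting equation (1.1) reads $z'=-V(Tz)$. Its solutions are $C^1$ curves, always taken forward in time.

The NPA is called *stable for $T$* iff, for every solution $z$ on an interval $[0,\tau]$, the polygons with $x^0=z(0)$ converge uniformly to $z$ on $[0,\tau]$ as $\eta\to0$.

**Proposition 4.1.** Let $S$ be regular. The NPA is stable for $T$ iff solutions of (1.1) are determined by their initial points.

*Proof.* Stability plainly implies uniqueness. For the converse, note that $v=(z^k-x^{k+1})/h_k$ satisfies $\langle Sv,v\rangle\le\langle Tz^k,v\rangle$. Thus $v$ is bounded when $z^k$ is. Stop the polygons when they leave a ball that contains $z([0,\tau])$ in its interior. By the Arzelà–Ascoli theorem, subsequences converge uniformly to curves that solve (1.1) up to the limiting stopping time. By uniqueness these coincide with $z$, so no stopping occurs for small $\eta$. QED

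*Remark.* Every solution is a limit of polygons: take $x^k=z(kh)$ and $z^k=x^{k+1}+hV(Tx^{k+1})$, so that $\varepsilon_k=o(h)$. When stability fails, arbitrarily small total errors therefore displace the iterates by a fixed amount.

**Theorem 4.2.** Let $S$ be regular and $L$ slow. Consider the property

(U) The NPA is stable for $\nabla f$, for every convex $f$ whose gradient has modulus $\omega$.

(1) If $S$ is not integrable, (U) holds iff $\displaystyle\int_1^\infty\frac{dx}{xL(x)}=\infty$.

(2) If $S$ is integrable and not of quadric type, (U) holds iff $\displaystyle\int_1^\infty\frac{dx}{x\Lambda(\Lambda(x))}=\infty$.

(3) If $S$ is of quadric type, the NPA is stable for the gradient of every convex $C^1$ function.

Sufficiency is proved in this section, and necessity in the next.

**Proposition 4.3.** Let $f$ be convex and $C^1$. On a convex open set, let $\Phi$ be convex and $C^1$, and let $\mu>0$ be continuous. Let $z,\tilde z$ solve $z'=-(\mu\nabla\Phi)(\nabla f(z))$. Write $w=\nabla f(z)$, $E=\Phi(w)$, and similarly $\tilde w,\tilde E$. For $s<t$,
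$$D_f(\tilde z(t),z(s))\le D_f(\tilde z(s),z(s))+\int_s^t\mu(\tilde w(u))\big(E(s)-\tilde E(u)\big)\,du.\tag{4.1}$$
In particular, $E$ is nonincreasing.

*Proof.* The derivative of $D_f(\tilde z(u),z(s))$ is $\mu(\tilde w(u))\langle w(s)-\tilde w(u),\nabla\Phi(\tilde w(u))\rangle$. Convexity of $\Phi$ gives (4.1).

Suppose $E(s)<E(t)$. Move $s$ to the last point before $t$ at which $E$ takes the value $E(s)$. Then (4.1) with $\tilde z=z$ makes $D_f$ negative, which is impossible. QED

The next estimate explains the composition in theorem 4.2(2). The modulus is used once to find how accurately the metric $\Phi''(w)$ must be followed. It is used again to bound the variation of $w$ at that accuracy.

**Theorem 4.4.** Let $L$ be slow, and let $T$ be monotone with modulus $\omega$. Put

(1) $\Gamma=\Lambda\circ\Lambda$ if $T=\nabla f$,

(2) $\Gamma=L\circ L$ in general.

Let $\Phi$ be convex and $C^1$ on a convex open set, and let $z'=-\nabla\Phi(Tz)$ on $[0,\tau]$. Suppose that $\Phi$ is $C^3$ with positive definite Hessian near $Tz([0,\tau])$. Then there is a constant $C$ with the following property. If $\varepsilon>0$, and $\tilde z$ is absolutely continuous with
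$$|\tilde z(0)-z(0)|+\int_0^\tau|\tilde z'+\nabla\Phi(T\tilde z)|\,dt\le\varepsilon,$$
then $d=\min\{1,\max|\tilde z-z|\}$ satisfies $d\le\varepsilon$ or
$$\int_{1/d}^{1/\varepsilon}\frac{dx}{x\Gamma(x)}\le C.\tag{4.2}$$

*Proof.* Put $\delta=\tilde z-z$, $w=Tz$, $\Delta=T\tilde z-Tz$ and $e=\tilde z'+\nabla\Phi(T\tilde z)$. Let $\rho_j=R^{-j}$, where $R>1$ is chosen below.

Consider the indices $j\ge j_0$ with $\varepsilon\le\rho_{j+1}$ and $\rho_j\le d$. Let the interval $I_j$ end when $|\delta|$ first equals $\rho_j$, and begin at the last earlier time when $|\delta|=\rho_{j+1}$. These intervals have disjoint interiors. Fix one of them, and set
$$a=1/\Lambda(1/\rho_{j+1})\ \text{ in case (1)},\qquad a=1/L(1/\rho_{j+1})\ \text{ in case (2)}.$$
By (2.4), if the constant $j_0$ is large, then $|\Delta|\le C\omega(\rho_j)\le a$ on $I_j$. Also, the segment $[w,w+\Delta]$ lies in a fixed compact set on which $\Phi''$ is Lipschitz and positive definite.

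Let $t_0$ be the left end of $I_j$. Let $t_{i+1}$ be the first time after $t_i$ in $I_j$ at which $|w-w(t_i)|=a$. This defines $t_0,\dots,t_N$. On the piece of $I_j$ that starts at $t_i$, put $M_i=\Phi''(w(t_i))$ and $\|x\|_i^2=\langle M_i^{-1}x,x\rangle$. There $\delta'=-M_i\Delta+O(a|\Delta|)+e$, so
$$\tfrac12(\|\delta\|_i^2)'\le-\langle\Delta,\delta\rangle+Ca|\Delta||\delta|+C|e||\delta|.$$

The first two terms on the right add up to at most $C|\delta|^2$. In case (2) this follows from monotonicity and $a|\Delta|\le C|\delta|$. In case (1) it is clear if $|\Delta|\le|\delta|$. Otherwise proposition 2.4(1) gives
$$\langle\Delta,\delta\rangle\ge c\psi(|\Delta|)\ge ca^2|\Delta|^2,$$
and one completes the square.

Each change of norm costs a factor at most $1+Ca$. Gronwall's inequality now gives
$$\rho_j\le C_1\exp\big(C|I_j|+CNa\big)(\rho_{j+1}+\varepsilon),$$
where $C_1\ge1$ depends only on the bounds for $\Phi''$. With $R=6C_1$ it follows that
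$$1\le C(|I_j|+Na).\tag{4.3}$$

It remains to bound $Na$. In case (1), propositions 2.4(1) and 4.3 give
$$\frac{ca^2}{L(1/a)}\le D_f(z(t_{i+1}),z(t_i))\le(t_{i+1}-t_i)\big(E(t_i)-E(t_{i+1})\big).$$
Take square roots and sum over $i$. This yields $Na\le C\Lambda(1/a)\,m_j$, where $m_j$ is $|I_j|$ plus the decrease of $E$ on $I_j$.

In case (2), $a\le C\omega(t_{i+1}-t_i)$. By (2.5), $t_{i+1}-t_i\ge ca/L(1/a)$. Hence $Na\le CL(1/a)\,m_j$, with $m_j=|I_j|$.

In both cases (4.3) becomes $1/\Gamma(R^{j+1})\le Cm_j$, and $\sum m_j$ is bounded independently of $\tilde z$. Since $\Gamma(Rx)\le C\Gamma(x)$, summation over $j$ gives (4.2). The at most $j_0+2$ omitted intervals $[R^j,R^{j+1}]$ contribute a bounded amount. QED

**Proposition 4.5.** Let $S$ be of quadric type, and let $f$ be convex and $C^1$. Two solutions of (1.1) for $T=\nabla f$ that start at a point with gradient $w_0\ne0$ coincide for small times.

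*Proof.* Use (2.3) near $w_0$, and write $W=(w,-1)\in\mathbb R^{n+1}$. The leaf $\{\Phi=E\}$ has an equation $\langle A(E)W,W\rangle=0$, with $A(E)$ symmetric. Since the leaf has definite curvature, this equation is unique up to a factor, and its gradient in $w$ does not vanish on the leaf.

The matrix $A(E)$ can be chosen smooth in $E$. Indeed, finitely many points of the leaf through $w_0$ determine its equation. Moving them smoothly to nearby leaves gives a smooth linear system for $A(E)$ with one-dimensional kernel. With the appropriate sign, $A(\Phi(w))W$ is a positive multiple of $(Vw,\langle w,Vw\rangle)$.

Let $A=A(\Phi(w_0))$ and $W_0=(w_0,-1)$. The space $(AW_0)^\perp$ is spanned by $W_0$ and the vectors $(u,0)$ with $u\perp Vw_0$. The form $A$ is positive definite on the latter. It is therefore positive semidefinite on $(AW_0)^\perp$, with kernel $\mathbb RW_0$. It follows that $A$ is invertible, and that $A^{-1}$ is positive semidefinite on $W_0^\perp$, with kernel $\mathbb RAW_0$. As $\langle w_0,Vw_0\rangle>0$, the form $A^{-1}$ is positive definite on $w_0^\perp\times\{0\}$.

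Reparametrize both solutions $z,\tilde z$ so that $\langle z',w_0\rangle=\langle\tilde z',w_0\rangle=-1$. It suffices to show that the new curves coincide, since the original time is recovered by integration along the curve.

Put $\delta=\tilde z-z$, $Z=(z,f(z))$, $\tilde Z=(\tilde z,f(\tilde z))$ and $Y=\tilde Z-Z$. Then $\delta\perp w_0$, and $Y=(\delta,o(|\delta|))$ as $t\to0$. In the notation of proposition 4.3, for small $t$,
$$q:=\langle A(E)^{-1}Y,Y\rangle\asymp|\delta|^2.$$
We have $Z'=-\nu A(E)W$ and $\tilde Z'=-\tilde\nu A(\tilde E)\tilde W$, with $\nu,\tilde\nu\asymp1$. Also $\langle\tilde W,Y\rangle=D_f(z,\tilde z)$ and $\langle W,Y\rangle=-D_f(\tilde z,z)$. Put $b=D_f(z,\tilde z)+D_f(\tilde z,z)$. Since $E$ is continuous and monotone, we obtain the inequality of measures
$$dq\le\big(-cb+C|\tilde E-E||\delta|\big)dt+C|\delta|^2|dE|.\tag{4.4}$$

For $h>0$, (4.1) and the monotonicity of $\tilde E$ give $\tilde E(t+h)\le E(t)+Cb(t)/h$. The same holds with the curves exchanged. Hence, with $F=E+\tilde E$,
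$$|\tilde E(t)-E(t)|\le Cb(t)/h+F(t)-F(t+h).\tag{4.5}$$

Suppose $d=\max_{[0,\tau]}|\delta|>0$. Take $h=Md$, where $M$ is a large constant. When (4.5) is inserted in (4.4), the terms containing $b$ have a nonpositive sum. Moreover
$$\int_0^\tau\big(F(t)-F(t+h)\big)dt\le h\big(F(0)-F(\tau+h)\big).$$
Integration of (4.4) therefore gives $d^2\le Cd^2\big(F(0)-F(\tau+Md)\big)$. As $d=O(\tau)$ and $F$ is continuous, this is impossible for small $\tau$. QED

*Proof of sufficiency in theorem 4.2.* By proposition 4.1, it is enough to prove local uniqueness from each point. Since $f$ is nonincreasing along solutions, a solution that starts at a minimizer is constant. So assume that the initial gradient is nonzero.

In case (1), the vector field $V\circ\nabla f$ locally has modulus $\omega$, and $\int_0dr/\omega(r)=\infty$. This is the hypothesis of Osgood's uniqueness theorem.

In case (2), use (2.3). A change of time turns any two solutions into solutions of $z'=-\nabla\Phi(\nabla f(z))$. Theorem 4.4(1) applies to them with every $\varepsilon>0$, and divergence of the integral forces $d=0$. The original time is recovered by integrating $1/\mu$ along the common curve.

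Case (3) is proposition 4.5. QED

## 5. Necessity of the integral conditions.

We construct two curves from one point, and then a convex function for which both are solutions.

Fix $w_0\neq0$, and put $e_0=Vw_0$ and $Y=w_0^\perp$. For $p$ near $w_0$, the vector $Vp$ is a positive multiple of $e_0+\xi(p)$ for a unique $\xi(p)\in Y$. For small $(\eta,\zeta)\in Y\times\mathbb R$, the equations
$$\xi(p+\Delta)=\xi(p)+\eta,\qquad\langle\Delta,\,e_0+\xi(p)+\eta\rangle=\zeta\tag{5.1}$$
have a smooth solution $\Delta(p;\eta,\zeta)$ with $\Delta(p;0,0)=0$. Indeed, a vector $u$ in the kernel of the linearized system satisfies $V'(p)u\parallel Vp$ and $u\perp Vp$. Then $\langle V'(p)u,u\rangle=0$, so $u=0$.

Put $u_\eta=\partial_\eta\Delta(p;0,0)\eta$, and define a bilinear form on $Y$ by $\mathcal G_p(\eta,y)=\langle u_\eta,y\rangle$. Then
$$\langle\Delta(p;\eta,\zeta),y\rangle=\mathcal G_p(\eta,y)+O\big((|\zeta|+|\eta|^2)|y|\big).\tag{5.2}$$
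At $p=w_0$, the map $\eta\mapsto u_\eta$ is an isomorphism onto $e_0^\perp$, and $\mathcal G_{w_0}(\eta,y)=\langle u_\eta,V'(w_0)u_y\rangle$. Thus $\mathcal G_{w_0}$ is positive definite. It is symmetric iff $V'(w_0)$ is symmetric on $(Vw_0)^\perp$.

**Proposition 5.1.** Let $L$ be slow. For small $t>0$, let $p(t)\in H$, $y(t)\in Y\setminus\{0\}$ and $D(t)>0$ be smooth, with $p\to w_0$ and $r:=|y|\to0$ as $t\to0$. Put $v=e_0+\xi(p)$. Suppose that, for small $s\neq t$,

(1) $|p(t)-p(s)|\le C|t-s|\Lambda(1/|t-s|)$, and $\langle p(s)-p(t),v(t)\rangle/(t-s)\ge c$.

(2) $|p'|+|p''|=O(r^{-1/10})$, $\ |y'|+|y''|=O(r^{9/10})$, and $D+|D'|+|D''|=O(r)$.

(3) $\langle p',y\rangle=O(r)$, and $r^2=o(D)$.

(4) $-\mathcal G_p(y',y)\ge3D$, and $\psi(r+|y'|)=O(D)$.

Then there is a convex $f$, whose gradient has modulus $\omega$, such that (1.1) with $T=\nabla f$ has two distinct solutions from the origin.

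*Proof.* Put $\zeta=\langle p',y\rangle-D'=O(r)$ and $\Delta(t)=\Delta(p;y',\zeta)$. From (2), (3), (4) and (5.2), as $t\to0$,
$$|\Delta|=O(r+|y'|),\qquad\Delta'\to0,\qquad-\langle\Delta,y\rangle\ge3D-O(r^2)\ge2D.\tag{5.3}$$
Define
$$X_1=\int_0^tv,\qquad p_1=p,\qquad F_1=-\int_0^t\langle p,v\rangle,$$
$$X_2=X_1+y,\qquad p_2=p+\Delta,\qquad F_2=F_1-\langle p,y\rangle+D.$$
By (5.1), $X_i'$ is a positive multiple of $Vp_i$, and $F_i'=-\langle p_i,X_i'\rangle$, for $i=1,2$.

We shall apply proposition 2.4(2) to the triples $(-X_i(t),F_i(t),p_i(t))$. This requires
$$B_{ij}(t,s):=F_i(t)-F_j(s)+\langle p_j(s),X_i(t)-X_j(s)\rangle\ge c\,\psi(|p_i(t)-p_j(s)|)\tag{5.4}$$
for all small $s,t$.

Write $h=|t-s|$ and $r=r(t)$. By (2), the function $r^{1/10}$ is Lipschitz. Thus if $h\le r^{1/2}$, the norm $|y|$ is comparable to $r$ between $s$ and $t$. Using (2) in this case, and (1) with (2.4) when $h>r^{1/2}$, we obtain
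$$|p(s)-p(t)|\le Ch\,r^{-1/10}.\tag{5.5}$$
In particular $\langle p(s)-p(t),y'(t)\rangle=o(h)$. Together with $\Delta'\to0$, this shows that (1) also holds for $p_2$ and $X_2'$. Therefore
$$B_{jj}(t,s)=\int_s^t\langle p_j(s)-p_j(u),X_j'(u)\rangle\,du\ge ch^2 .$$
By (1) and (2.6), this proves (5.4) for $i=j$.

For $i\ne j$,
$$B_{ij}(t,s)=B_{jj}(t,s)+B_{ij}(t,t)\pm\langle p_j(s)-p_j(t),y(t)\rangle .$$
Here $B_{21}(t,t)=D$, and $B_{12}(t,t)=-\langle\Delta,y\rangle-D\ge D$.

The last term is $O(hr)+o(h^2)$. For $h\le r^{1/2}$ this follows from Taylor's formula, (2) and (3). For $h>r^{1/2}$ it follows from (5.5). In both cases the contribution of $\Delta$ is $o(hr)$. Since $r^2=o(D)$, we conclude that
$$B_{ij}(t,s)\ge c\big(h^2+D(t)\big).$$
On the other hand, $|p_i(t)-p_j(s)|\le C(r+|y'(t)|)+Ch\Lambda(1/h)$. Now (2.6) and (4) give (5.4).

The resulting function satisfies $\nabla f(-X_i)=p_i$. After a change of time, both curves $-X_i$ solve (1.1). They are distinct, because $X_1(t)$ and $X_2(t)$ are different points of $te_0+Y$ for every small $t>0$. QED

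*Proof of necessity in theorem 4.2.* Let $\Gamma=L$ in case (1) and $\Gamma=\Lambda\circ\Lambda$ in case (2). Suppose that $\int^\infty dx/(x\Gamma(x))<\infty$.

Convolve $m\mapsto\Gamma(e^m)$ with a compactly supported smooth probability density. By (2.4), this gives a smooth nondecreasing function $\lambda(m)\asymp\Gamma(e^m)$, whose derivatives are all $O(\lambda)$. Define $m=m(t)$ by
$$t=\int_m^\infty\frac{du}{\lambda(u)}.$$
This is where convergence of the integral is used. We have $m'=-\lambda$. As $t\to0$, both $m$ and $\lambda$ tend to infinity, and $\lambda=e^{o(m)}$.

**Case (1).** Choose $w_0$ such that $\mathcal G_{w_0}$ is not symmetric. Choose $e_1,e_2\in Y$, orthonormal for its symmetric part, with $\mathcal G_{w_0}(e_2,e_1)=-\kappa<0$. Put
$$p=w_0+\Delta(w_0;0,-t),\qquad\theta=-6m/\kappa,\qquad y=e^{-2m}(e_1\cos\theta+e_2\sin\theta),\qquad D=\lambda e^{-4m}.$$
Then $v=e_0$ and $\langle p(s)-p(t),v\rangle=t-s$. Conditions (1)–(3) of proposition 5.1 are immediate. Further,
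$$-\mathcal G_p(y',y)=e^{-4m}\big(\kappa\theta'-2\lambda+o(\lambda)\big)=(4+o(1))D .$$
Finally, $r+|y'|\le C\lambda e^{-2m}\le e^{-m}$, so $\psi(r+|y'|)\le C\lambda^2e^{-4m}/L(e^m)=O(D)$. Proposition 5.1 applies.

**Case (2).** By the theorem of Maschke, Pick and Berwald, there is a point $w_0$ at which the cubic term of the leaf is not divisible by the quadratic term. Take $\Phi$ as in (2.3), and put $E_0=\Phi(w_0)$.

The pair $(\xi,E)=(\xi(p),\Phi(p))$ is a system of coordinates near $w_0$, by the argument used for (5.1). Write $p=\pi(\xi,E)$ and $g(\xi,E)=\langle\pi,e_0+\xi\rangle$. Since $e_0+\xi$ is a positive multiple of $\nabla\Phi(\pi)$,
$$g_\xi(y)=\langle\pi,y\rangle,\qquad g_{\xi\xi}=\mathcal G_\pi,\qquad g_E>0.\tag{5.6}$$

Let $\bar p$ be the orthogonal projection of $p$ on $Y$. The leaf through $w_0$ is a graph $\langle p-w_0,e_0\rangle=-k(\bar p)$, with $k(0)=0$ and $k'(0)=0$. Up to a constant, $g(\cdot,E_0)$ is the local Legendre transform of $k$. Under the linear substitution $k''(0)^{-1}$, the quadratic terms of these two functions agree, and their cubic terms are opposite. So the cubic term of $g(\cdot,E_0)$ is not divisible by its quadratic term.

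The same is true on some two-dimensional subspace $\Pi\subseteq Y$. Otherwise the quotient would be linear on every plane, and hence linear.

Choose linear maps $U(t):\mathbb R^2\to\Pi$, smooth up to $t=0$, that are isometries for $g_{\xi\xi}(0,E_0-t)$. Let $\Theta$ be the trilinear form $g_{\xi\xi\xi}(0,E_0)$ pulled back by $U(0)$. Put
$$\mathbf e=(\cos\theta,\sin\theta),\qquad \mathbf n=(-\sin\theta,\cos\theta).$$
Nondivisibility means that $\Theta(\mathbf e,\mathbf e,\mathbf e)$ has a nonzero third harmonic.

For any linear combination $b(\theta)$ of $\cos3\theta$ and $\sin3\theta$, the equation $d\gamma/d\theta=b\,\mathbf e$ has a $2\pi$-periodic solution $\gamma$. Integration by parts gives
$$\int_0^{2\pi}\Theta(\gamma,\mathbf e,\mathbf n)\,d\theta=-\frac12\int_0^{2\pi}b\,\Theta(\mathbf e,\mathbf e,\mathbf e)\,d\theta .$$
We can therefore choose $b$ so that $\Theta(\gamma,\mathbf e,\mathbf n)$ has mean value $6$. Let $\chi(\theta)$ be a periodic primitive of $\Theta(\gamma,\mathbf e,\mathbf n)-6$.

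Let $\Omega(m)\asymp\Lambda(e^m)$ be obtained by the same convolution as $\lambda$. Then $\Omega\to\infty$, $\Omega=e^{o(m)}$ and $\lambda\asymp\Lambda(\Omega)$. Define
$$\theta'=\Omega,\qquad a=\lambda/\Omega,\qquad \xi=aU\gamma(\theta),\qquad p=\pi(\xi,E_0-t),$$
$$\rho=\exp\big(-2m+a\chi(\theta)\big),\qquad y=\rho\,U\mathbf n,\qquad D=\lambda\rho^2 .$$
Thus the direction of the first curve oscillates with amplitude $a$ and frequency $\Omega$, while the second curve winds around it at the same frequency.

By (2.4), $a\lambda\to0$. Also $a'=O(a\lambda)$ and $r\asymp\rho\asymp e^{-2m}$. For $x,\hat x\in\mathbb R^2$ bounded,
$$\xi'=\lambda b\,U\mathbf e+o(1),\qquad \mathcal G_p(Ux,U\hat x)=x\cdot\hat x+a\Theta(\gamma,x,\hat x)+o(a).\tag{5.7}$$
We verify the four conditions of proposition 5.1.

*Condition (1).* Let $h=|t-s|$. Since $\Omega$ is monotone, the interval between $s$ and $t$ splits into at most two parts. Where $\Omega\le1/h$, we have $|\xi'|\le C\Lambda(1/h)$. Where $\Omega\ge1/h$, (2.4) gives $|\xi|\le C\Lambda(\Omega)/\Omega\le Ch\Lambda(1/h)$. Hence $|\xi(t)-\xi(s)|\le Ch\Lambda(1/h)$, and the same holds for $p$. By (5.6),
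$$\langle p(s)-p(t),v(t)\rangle=g(\xi(t),E_0-s)-g(\xi(t),E_0-t)+O(|\xi(t)-\xi(s)|^2).$$
Since $h^2L(1/h)=o(h)$, this equals $(t-s)\big(g_E(0,E_0)+o(1)\big)$.

*Condition (2).* Each differentiation costs a factor at most $C\Omega=e^{o(m)}$.

*Condition (3).* By (5.7) and $\mathbf e\cdot\mathbf n=0$,
$$\langle p',y\rangle=\mathcal G_p(\xi',y)-\langle\pi_E,y\rangle=O(\lambda a\rho)+O(\rho)=O(r).$$
Also $r^2=o(D)$, because $\lambda\to\infty$.

*Condition (4).* We have $\rho'/\rho=\lambda\big(\Theta(\gamma,\mathbf e,\mathbf n)-4\big)+o(1)$ and $y'=\rho'U\mathbf n-\rho\Omega U\mathbf e+O(\rho)$. By (5.7) and $a\Omega=\lambda$,
$$-\mathcal G_p(y',y)/\rho^2=-\rho'/\rho+\lambda\Theta(\gamma,\mathbf e,\mathbf n)+o(\lambda)=(4+o(1))\lambda .$$
Finally, $r+|y'|\le C\Omega\rho\le e^{-m}$. Hence $\psi(r+|y'|)\le C\Omega^2\rho^2/L(e^m)=O(\rho^2)=O(D)$.

In both cases, propositions 5.1 and 4.1 show that (U) fails. QED

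*Remark.* The function $f$ can be required to attain its minimum. It suffices to add the squared distance to a ball that contains the two curves.

## 6. Application to norms, penalties and saddle functions.

*Example.* If a regular $S$ preserves directions, as Luque requires, its leaves are spheres and theorem 4.2(3) applies. For $Sx=|x|^{s-1}x$, with $s>0$ and $s\ne1$, theorem 3.1(2) applies as well. The two statements are compatible, because the perturbations in proposition 3.2 are small compared with a single step.

*Example.* Let $S$ be linear, positive definite and not symmetric. The skew part of $V$ is nonzero on some plane. Since $n\ge3$, that plane lies in $(Vw)^\perp$ for some $w\ne0$. Thus $S$ is not integrable, and Osgood's condition cannot be relaxed for convex functions.

**Theorem 6.1.** Theorems 3.1(2) and 4.2(2) apply to the following maps on $\mathbb R^n$, $n\ge3$.

(1) The gradient of $\|x\|^{s+1}/(s+1)$, where $s>0$ and $\|\cdot\|$ is a norm not induced by an inner product, whose square is $C^\infty$ with positive definite Hessian away from zero.

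(2) The separable map $Sx=(\sigma(x_1),\dots,\sigma(x_n))$, where $\sigma$ is a nonlinear $C^\infty$ bijection of $\mathbb R$ with $\sigma(0)=0$ and $\sigma'>0$.

*Proof.* These maps are regular nonlinear gradients. It remains to show that they are not of quadric type.

In (1), the leaves are the spheres of the dual norm. If they were locally quadrics they would be centred ellipsoids, and the norm would come from an inner product.

In (2), $\Phi(w)=\sum k(w_i)$ with $k'=\sigma^{-1}$. Choose $u\ne0$ with $k'''(u)\neq0$. At $(u,\dots,u)$, write the leaf as a graph over its tangent plane $\sum d_i=0$, in the direction $(1,\dots,1)$. Its quadratic and cubic terms are nonzero multiples of $\sum d_i^2$ and $\sum d_i^3$. On the plane where $d_i=0$ for $i>3$, the latter equals $3d_1d_2d_3$. This is not divisible by a definite quadratic form. QED

*Remark.* For every norm in (1), the gradient flow of a convex function is thus unique whenever the gradient has modulus $r\exp((\log\log(1/r))^N)$ near $r=0$, for some $N$. For each $0<\beta\le\frac12$, uniqueness fails for some convex function whose gradient has modulus $r\exp((\log(1/r))^\beta)$. Such a function is locally $C^{1,\alpha}$ for all $\alpha<1$. In particular, the contraction up to a constant proposed by Ohta (2023, remark 3.3) holds for none of these norms.

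The last result covers monotone maps that need not be gradients. An example is $T=(\nabla_x\ell,-\nabla_y\ell)$ for a convex-concave saddle function $\ell$.

**Theorem 6.2.** Let $S$ be a regular gradient, let $L$ be slow, and let $T$ be monotone with modulus $\omega$. Let $\Gamma$ be as in theorem 4.4.

(1) If $\int_1^\infty dx/(x\Gamma(x))=\infty$, the NPA is stable for $T$.

(2) Suppose $\Gamma(x)=o(\log x)$, and let $z$ be a solution of (1.1) with $Tz\ne0$ on $[0,\tau]$. Then the polygons from $z(0)$ lie within $\eta^{1-o(1)}$ of $z$ on $[0,\tau]$, as $\eta\to0$.

*Proof.* (1) Theorem 4.4 gives local uniqueness at points where $T\neq0$. It remains to show that a solution cannot leave a zero of $T$.

Put $w=Tz$. On a compact interval where $w\ne0$, and for $s<t$,
$$z(s)-z(t)=(t-s)\big(Vw(t)+O(\omega(t-s))\big).$$
Monotonicity of $T$ and convexity of $\Phi$ give
$$\Phi(w(t))-\Phi(w(s))\le\langle w(t)-w(s),Vw(t)\rangle\le C\omega(t-s)^2=o(t-s).$$
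So $\Phi(w)$ is nonincreasing wherever $w\neq0$. As $0$ is the only minimizer of $\Phi$, the residual cannot leave zero. Apply proposition 4.1.

(2) By (1), the polygons $\tilde z$ converge to $z$. On the $k$th segment, $|\tilde z-x^{k+1}|\le C\eta$ and $|\tilde z'+V(Tx^{k+1})|\le\varepsilon_k/h_k$. Theorem 4.4 therefore applies with $\varepsilon=C\omega(\eta)$. As $\Gamma$ is nondecreasing, (4.2) gives
$$d\le\varepsilon\exp\big(C\Gamma(1/\varepsilon)\big)=\eta^{1-o(1)}.$$
QED

*Remark.* Let $S$ be a regular gradient not of quadric type, and consider all monotone maps with modulus $\omega$. Divergence of the integral with $\Gamma=L\circ L$ is sufficient for stability, and divergence with $\Gamma=\Lambda\circ\Lambda$ is necessary. The two conditions agree on all the examples listed after definition 2.3. The exact criterion for this larger class is not determined here.
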